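# THE DOMAIN OF THE GENERALIZED GRADIENT OF A CONTINUOUS FUNCTION ON $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Introduction.** A locally Lipschitz function has a nonempty generalized gradient at every point. Many functions of mathematical programming, notably optimal value functions, are not Lipschitz. Their generalized gradient $\partial f(x)$ is defined through the normal cone to the epigraph, and it may be empty. In his survey [8], J-B. Hiriart-Urruty points to emptiness as an obstacle to the use of generalized subdifferentials, and he studies a larger set, the symmetric generalized gradient $Df(x)$. This raises a basic question: at which points must generalized gradients exist?

For a continuous function on $\mathbb R^n$, the domain $\{x \mid \partial f(x)\neq\emptyset\}$ is dense [14]. When $n=1$ it has full measure. L. Rifford proved this in his work on the minimizing Sard conjecture and left the case $n\ge2$ open [13, §2.4]. For the ordinary derivative, the exceptional sets were characterized on the line by Z. Zahorski [17]; for Lipschitz functions of several variables, see [1].

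There is a parallel question for Lagrange multipliers. F. H. Clarke showed that, under inequality constraints, the Kuhn-Tucker criterion holds for almost every right-hand side [4]. With equality constraints, the usual argument relies on Sard's theorem and needs very smooth data [16].

In this paper we characterize all the possible domains of $\partial f$ and of $Df$ for continuous $f:\mathbb R^n\to\mathbb R$, in every finite dimension. We also determine how many equality constraints can be added to Clarke's theorem, and how much smoothness is needed beyond that number.

Part I expresses emptiness in terms of slopes. Part II connects slopes with semiflows, which are closed families of Lipschitz curves, not necessarily unique through a point.

Part III contains the characterization. The sets $\{x\mid\partial f(x)=\emptyset\}$ are exactly the $G_\delta$ sets on which some semiflow has speed zero without being able to rest (Theorem 1). A $\sigma$-compact set is contained in such a set if and only if some semiflow spends no time in it (Theorem 2). For $Df$, the same statements hold with flows in place of semiflows.

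Part IV gives geometrical criteria. A closed set is of the form $\{x\mid\partial f(x)=\emptyset\}$ if and only if nearby points can be joined by short curves meeting it in length zero (Theorem 3). For $n\geq2$, the domain of $\partial f$ can lie in a countable union of lines, with any modulus of continuity weaker than the Lipschitz one. It always has positive length (Theorem 4). In particular, the answer to Rifford's question is negative.

Part V gives the positive results. For locally Lipschitz data on a closed subset of $\mathbb R^m$, with finitely many inequalities and at most one equality, every local minimum is a Kuhn-Tucker point for almost every right-hand side. This fails with two equalities (Theorem 6). For $p$ equalities of class $C^k$ on the whole of $\mathbb R^m$, with $2\le p\le m$, the conclusion is guaranteed exactly when $2k\ge m-p+2$ (Theorem 7). This is about half the smoothness required by Sard's theorem.

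## Part I: GENERALIZED GRADIENTS AND SLOPES.

**I.A.** Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$.

We use the definitions of [8]. A vector $d$ belongs to the tangent cone $\mathcal T(S;z)$ of a closed set $S$ if, whenever $z_k\to z$ in $S$ and $t_k\downarrow0$, there exist $d_k\to d$ with $z_k+t_kd_k\in S$. This cone is closed and convex, and its polar is the normal cone $N(S;z)$. For $z=(x,f(x))$, put
$$\mathcal T=\mathcal T(\operatorname{epi}f;z),\qquad \mathcal U=\mathcal T\cap-\mathcal T(\operatorname{hyp}f;z),$$
$$\partial f(x)=\{x^*\mid(x^*,-1)\in\mathcal T^\circ\},\qquad Df(x)=\{x^*\mid(x^*,-1)\in\mathcal U^\circ\}.$$
The sets we study are
$$Z(f)=\{x\mid\partial f(x)=\emptyset\},\qquad Z^s(f)=\{x\mid Df(x)=\emptyset\}.$$
By separation, $x\in Z(f)$ iff $(0,-1)\in\mathcal T$, and $x\in Z^s(f)$ iff $(0,-1)\in\mathcal U$. Hence $Z^s(f)=Z(f)\cap Z(-f)$.

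The *slope* of $f$ is
$$|\nabla f|(x)=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{|x-y|}.$$
Let $\rho_f$ be its lower semicontinuous (l.s.c.) envelope, and let $\rho^s_f=\min(\rho_f,\rho_{-f})$. The following facts are standard.

**Lemma 1.** Let $0\le c<\infty$.

(a) If $\rho_f\ge c$ on $B(x,r)$, then $\min_{\bar B(x,r)}f\le f(x)-cr$. In particular, $\rho_f$ is finite on a dense set.

(b) If $f_k\to f$ uniformly and $\rho_{f_k}\ge c$ on an open set, then $\rho_f\ge c$ on that set.

(c) If $g$ is $L$-Lipschitz, then $\rho_f-L\le\rho_{f+g}\le\rho_f+L$.

(d) $Z(f)=\{\rho_f=\infty\}$ and $Z^s(f)=\{\rho^s_f=\infty\}$. Both are $G_\delta$ sets.

*Proof.* (a) Let $0<c'<c$ and minimize $f+c'|\cdot-x|$ on $\bar B(x,r)$. At an interior minimum the slope of $f$ would be at most $c'$. So the minimum is attained on the sphere, at a point where $f\le f(x)-c'r$. Let $c'\to c$.

(b) The inequalities in (a) pass to the limit. Holding for all small $r$, they give $|\nabla f|(x)\ge c$.

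(c) This is immediate from the definition.

(d) Suppose $\rho_f(x)=\infty$. Let $(x_k,r_k)\to(x,f(x))$ in $\operatorname{epi}f$ and $t_k\downarrow0$. The numbers $c_k=\inf_{B(x_k,t_k)}\rho_f$ tend to infinity. For large $k$, (a) gives $|v_k|\le1/c_k$ with $f(x_k+t_kv_k)\le r_k-t_k$. Thus $(0,-1)\in\mathcal T$.

Suppose instead that $|\nabla f|(x_k)<M$ with $x_k\to x$. Choose $t_k\downarrow0$ such that $f\ge f(x_k)-M|\cdot-x_k|$ on $\bar B(x_k,t_k)$. If $|v_k|\le1$ and $(x_k,f(x_k))+t_k(v_k,s_k)\in\operatorname{epi}f$, then $s_k\ge-M|v_k|$. Thus $(0,-1)\notin\mathcal T$. ∎

*Remark.* The number $\rho_f(x)$ is the distance from $0$ to the limiting subdifferential of Mordukhovich [6]. That subdifferential, which is the one used in [13], therefore has the same domain as $\partial f$.

**I.B.** The next proposition reduces the problem of prescribing $Z(f)$ to that of making it large enough.

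**Proposition 1.** If $Z$ is a $G_\delta$ subset of $Z(f)$, there is a continuous $g$ with $Z(g)=Z$. The same holds for $Z^s$.

*Proof.* We treat $Z(f)$. For $Z^s(f)$, replace $\rho$ by $\rho^s$ throughout.

Write $\mathbb R^n\setminus Z=\bigcup_{k\ge1}C_k$ with $C_k$ compact. For all $k,i\ge1$, cover $C_k$ by finitely many open balls of radius $1/i$ centered in $C_k$, and give them the label $k$. Enumerate all these labelled balls as $(B_j,k_j)$.

Starting from $f_0=f$, we construct $f_j$ so that $f_j-f_{j-1}$ is Lipschitz, is compactly supported in $B_j$, is bounded by a prescribed $\eta_j>0$, and
$$\inf_{B_j}\rho_{f_j}\le k_j,\qquad \rho_{f_j}\ge\min(\rho_{f_{j-1}},k_j).\tag{1.1}$$
If $\inf_{B_j}\rho_{f_{j-1}}\le k_j$, take $f_j=f_{j-1}$. Otherwise choose $\bar B(a,r)\subset B_j$ on which $f_{j-1}$ oscillates by less than $\eta_j$, and put
$$\varphi(x)=-\eta_j(1-|x-a|/r)^+.$$
Then $f_{j-1}+\varphi$ has a local minimum in $B(a,r)$. By Lemma 1, the function $s\mapsto\inf_{B_j}\rho_{f_{j-1}+s\varphi}$ is finite and continuous. It exceeds $k_j$ at $s=0$ and vanishes at $s=1$. Take $f_j=f_{j-1}+s\varphi$ for an $s\in[0,1]$ at which it equals $k_j$.

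By Lemma 1(b), there is $\varepsilon_j>0$ such that every continuous $g$ within $\varepsilon_j$ of $f_j$ satisfies $\inf_{B_j}\rho_g<k_j+1$. Choose $\eta_j=2^{-j}\min(1,\varepsilon_1,\dots,\varepsilon_{j-1})$ and let $g=\lim f_j$. By lower semicontinuity, $\rho_g\le k+1$ on $C_k$. Hence $Z(g)\subset Z$.

Now let $x\in Z$ and $M\in\mathbb N$. Some open neighborhood $V$ of $x$ meets only finitely many balls of label less than $M$. Let $J$ exceed their indices. Since $f_J-f$ is Lipschitz, $\rho_{f_J}(x)=\infty$, and after shrinking $V$ we have $\rho_{f_J}\ge M$ on $V$. By (1.1) this persists for all $j\ge J$, and by Lemma 1(b) it holds for $g$. Thus $\rho_g(x)=\infty$. ∎

## Part II: SEMIFLOWS CONNECTED WITH A FUNCTION.

**II.A.** We use a Lipschitz version of the generalized semiflows of J. M. Ball [2].

**Definition 1.** A *semiflow* is a set $\Gamma$ of $1$-Lipschitz curves $\gamma:[0,\infty)\to\mathbb R^n$, called trajectories, such that:

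(i) every point is $\gamma(0)$ for some $\gamma\in\Gamma$;

(ii) if $\gamma\in\Gamma$ and $t\ge0$, then $\gamma(t+\cdot)\in\Gamma$;

(iii) if $\gamma,\beta\in\Gamma$ and $\beta(0)=\gamma(t)$, the curve which follows $\gamma$ until time $t$ and then $\beta$ belongs to $\Gamma$;

(iv) $\Gamma$ is closed under locally uniform convergence.

It is a *flow* if, in addition, every point is $\gamma(1)$ for some $\gamma\in\Gamma$.

An *arc* is the restriction of a trajectory to a compact interval, possibly reduced to a point. By Ascoli's theorem, the trajectories starting in a compact set form a compact family.

**Definition 2.** A point is a *rest point* if the constant curve at that point is a trajectory. A point $x$ is a *false rest point* if it is not a rest point and, for every $\eta>0$, all arcs contained in some neighborhood of $x$ are $\eta$-Lipschitz. The semiflow *spends no time* in a set $E$ if $\gamma^{-1}(E)$ has measure zero for every trajectory $\gamma$.

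*Example.* The strictly increasing solutions of $x'=\min(1,|x|^{1/2})$ form a flow on $\mathbb R$, and $0$ is a false rest point.

The trajectories of the first semiflow below are essentially the descent curves of [6].

**Proposition 2.** Let $\rho=\rho_f$ or $\rho=\rho^s_f$. Let $\Gamma_1$ be the set of $1$-Lipschitz curves satisfying, for all $s\le t$,
$$f(\gamma(s))-f(\gamma(t))\ge\int_s^t\rho(\gamma).\tag{2.1}$$
Let $\Gamma_2$ be the set of those satisfying, for all $s\le t$,
$$f(\gamma(s))-f(\gamma(t))\ge\int_s^t\min(1,\rho(\gamma)),\qquad |\gamma(t)-\gamma(s)|\le\int_s^t\min(1,1/\rho(\gamma)).\tag{2.2}$$
Both are semiflows, and both are flows when $\rho=\rho_f^s$. Moreover, $\Gamma_1$ spends no time in $\{\rho=\infty\}$, and every point of this set is a false rest point of $\Gamma_2$.

*Proof.* Properties (ii) and (iii) are clear. Property (iv) follows from Fatou's lemma, since $\rho$ is l.s.c. and $\min(1,1/\rho)$ is bounded and upper semicontinuous.

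For (i), put $\rho_m(x)=\inf_y\{\rho(y)+m|x-y|\}$. These functions are $m$-Lipschitz and increase to $\rho$. Given $x_0$ and $\tau>0$, let $x_{i+1}$ minimize $f$ on $\bar B(x_i,\tau)$. Lemma 1(a) gives, for every $m$,
$$f(x_i)-f(x_{i+1})\ge\tau(\rho_m(x_i)-m\tau).$$
The polygonal curves with $\gamma_\tau(i\tau)=x_i$ are $1$-Lipschitz. A limit $\gamma$ as $\tau\to0$ satisfies (2.1) with each $\rho_m$, hence with $\rho$.

In particular, $\rho(\gamma)$ is locally integrable. Put $\sigma(t)=\int_0^t\max(1,\rho(\gamma))$. A change of variable shows that $\gamma\circ\sigma^{-1}$ satisfies (2.2). This proves (i) for both families.

If $\rho=\rho^s_f$, the construction also applies to $-f$ and gives a curve $\beta$ starting at $x_0$. Follow $t\mapsto\beta(1-t)$ on $[0,1]$ and then a trajectory starting at $x_0$. The result is a trajectory passing through $x_0$ at time $1$.

The last two assertions follow directly from (2.1) and (2.2). ∎

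**II.B.** We now pass from a semiflow $\Gamma$ to a function. The largest time needed to leave a ball decreases along trajectories, but it is generally discontinuous. To obtain a continuous function we order a space with one more variable. A similar device is used by E. Minguzzi to construct time functions [11].

Call a closed ball $K$ *transient* if every arc contained in $K$ has duration less than $1$. Any point $x$ which is not a rest point is the center of a transient ball. Otherwise compactness would give a trajectory equal to $x$ on $[0,1]$, and (iii) and (iv) would make $x$ a rest point. We write
$$\chi_K(x)=\min(1,\operatorname{dist}(x,\mathbb R^n\setminus K)).$$

**Proposition 3.** Let $K$ be transient and let $h\ge0$ be continuous. Suppose that $\int h(\gamma(t))\,dt\le\varepsilon$ on every arc contained in $K$, where $\varepsilon>0$. Then there is a continuous $v:\mathbb R^n\to[0,2\varepsilon]$ such that, for every trajectory and all $s\le t$,
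$$v(\gamma(s))-v(\gamma(t))\ge\int_s^t\big[(\chi_Kh)(\gamma)-2\varepsilon|\gamma'|\big].\tag{2.3}$$

*Proof.* Call $\int h(\gamma(t))\,dt$ the cost of an arc. On $X=K\times[0,2\varepsilon]$, write $(x,a)\succeq(y,b)$ if some arc in $K$ from $x$ to $y$ has cost at least $a-b$.

This relation is reflexive, and it is transitive by (iii). It is closed, because durations are bounded and $h$ is continuous. It is also antisymmetric: a closed arc of positive duration could be repeated, contradicting transience.

Consider the sets
$$A=\{\xi\mid\xi\succeq(y,0)\text{ for some }y\in K\},\qquad B=\{\xi\mid(x,2\varepsilon)\succeq\xi\text{ for some }x\in K\}.$$
They are closed, $A$ is an upper set and $B$ is a lower set. They are disjoint, since no arc in $K$ has cost $2\varepsilon$ or more.

L. Nachbin's separation theorem [12, Chapter I] states that two such sets, in a compact Hausdorff space with a closed order, are separated by a continuous nondecreasing function $\Theta:X\to[0,1]$, equal to $1$ on $A$ and to $0$ on $B$. Put
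$$u(x)=\int_0^{2\varepsilon}\Theta(x,a)\,da.$$
Suppose that an arc in $K$ from $x$ to $y$ has cost $c$. Then
$$\Theta(x,a)=1\ \ (a\le c),\qquad \Theta(x,b+c)\ge\Theta(y,b)\ \ (b\le2\varepsilon-c),\qquad \Theta(y,b)=0\ \ (b\ge2\varepsilon-c).$$
Integration gives $u(x)\ge c+u(y)$.

Let $v=\chi_Ku$ on $K$ and $v=0$ elsewhere. Along an arc in $K$, the function $u\circ\gamma$ is continuous and nonincreasing, with $-d(u\circ\gamma)\ge h(\gamma)\,dt$. Also $|(\chi_K\circ\gamma)'|\le|\gamma'|$. The product rule for Stieltjes integrals gives (2.3) on such an arc.

For an arbitrary arc, add these inequalities over the closures of the components of $\{r\in[s,t]\mid\chi_K(\gamma(r))>0\}$. Outside this set, $v\circ\gamma$ vanishes and the integrand in (2.3) is nonpositive. ∎

## Part III: CHARACTERIZATION OF THE DOMAINS.

**Theorem 1.** For $Z\subset\mathbb R^n$, the following are equivalent:

(a) $Z=Z(f)$ for some continuous $f:\mathbb R^n\to\mathbb R$;

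(b) $Z$ is a $G_\delta$ set, and there is a semiflow for which every point of $Z$ is a false rest point.

The same equivalence holds with $Z^s(f)$ in (a) and a flow in (b).

*Proof.* That (a) implies (b) follows from Lemma 1(d) and Proposition 2.

Assume (b). Cover $Z$ by the interiors of countably many transient balls $K_i$, $i\ge1$. Let $v_i$ be given by Proposition 3 with $h=1$ and $\varepsilon=1$. The functions
$$f=\sum_i2^{-i}v_i,\qquad a=\sum_i2^{-i}\chi_{K_i}$$
are continuous, and $a>0$ on $Z$. Along every trajectory,
$$f(\gamma(s))-f(\gamma(t))\ge\int_s^t\big[a(\gamma)-2|\gamma'|\big].\tag{3.1}$$

Fix $x\in Z$ and $0<\eta<a(x)/4$. Choose an open neighborhood $V$ of $x$ in which $a\ge a(x)/2$ and all arcs are $\eta$-Lipschitz. A trajectory starting at $y\in V$ satisfies, for small $t>0$,
$$f(y)-f(\gamma(t))\ge(a(x)/2-2\eta)\,t,\qquad|\gamma(t)-y|\le\eta t.$$
Thus $|\nabla f|\ge a(x)/(2\eta)-2$ on $V$. Letting $\eta\to0$ gives $\rho_f(x)=\infty$.

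In the case of a flow, take also a trajectory with $\gamma(1)=y$ and apply (3.1) on $[1-t,1]$. This gives $\rho_{-f}(x)=\infty$.

We have obtained $Z\subset Z(f)$, respectively $Z\subset Z^s(f)$. Proposition 1 gives equality. ∎

For $\sigma$-compact sets, the condition on speeds can be replaced by a condition on each trajectory separately.

**Theorem 2.** Let $E\subset\mathbb R^n$ be $\sigma$-compact. There is a continuous $f$ with $\partial f$ empty throughout $E$ if and only if some semiflow spends no time in $E$. There is a continuous $f$ with $Df$ empty throughout $E$ if and only if some flow spends no time in $E$.

*Proof.* For necessity, use $\Gamma_1$ from Proposition 2.

Conversely, let $\Gamma$ spend no time in $E$. Then $E$ contains no rest point. We can therefore write $E=\bigcup_{i\ge1}E_i$, where $E_i$ is compact and lies in the interior of a transient ball $K_i$.

On the compact family of trajectories starting in $K_i$, the continuous functions
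$$\gamma\mapsto\int_0^1\big(1-m\operatorname{dist}(\gamma(t),E_i)\big)^+dt$$
decrease to zero as $m\to\infty$. By Dini's theorem the convergence is uniform. So for every $j\ge1$ there is a continuous $h_{ij}\ge0$, equal to $1$ on $E_i$, to which Proposition 3 applies with $\varepsilon=2^{-j}$. Let $v_{ij}$ be the resulting function, and put
$$f=\sum_{i,j}2^{-i}v_{ij},\qquad a=\sum_{i,j}2^{-i}\chi_{K_i}h_{ij}.$$
Then $f$ is continuous, $a$ is l.s.c. and infinite on $E$, and (3.1) holds. Since $|\gamma'|\le1$, we get $\rho_f\ge a-2$. For a flow we also get $\rho_{-f}\ge a-2$. ∎

Existence almost everywhere thus amounts to a Fubini theorem for semiflows: a $\sigma$-compact set that is negligible on every trajectory should be negligible. In dimension two or more, this fails even for flows.

**Corollary 1.** For $n\ge2$, there is a continuous $f$ with $Df(x)=\emptyset$ for almost every $x$.

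*Proof.* We use A. Katok's example, in the form given by J. Milnor [10]. For $1/3<\theta<2/3$, let $F_\theta$ be the distribution function of a number in $[0,1]$ whose binary digits are independent and equal to $0$ with probability $\theta$. Extend it to a homeomorphism of $\mathbb R$ by $F_\theta(y+1)=F_\theta(y)+1$.

If $y\in[0,1]$ has digits $e_k$, then
$$F_\theta(y)=\sum_{k\geq 1}e_k\,\theta\prod_{i<k}\theta^{1-e_i}(1-\theta)^{e_i}.$$
Hence $|\partial F_\theta/\partial\theta|\le\sum k(2/3)^{k-1}=9$.

Choose an injective $1$-Lipschitz map $\theta:\mathbb R\to(1/3,2/3)$. Then $\Phi(s,y,z)=(s,F_{\theta(s)}(y),z)$ is a homeomorphism of $\mathbb R^n$, and the curves $t\mapsto\Phi(s+t/10,y,z)$ form a flow.

Consider the Borel set of points $\Phi(s,y,z)$ for which the digit $0$ has frequency $\theta(s)$ in $y$. It has full measure, by the law of large numbers applied for each $s$. It meets each trajectory at most once. Apply Theorem 2 to a $\sigma$-compact subset of full measure. ∎

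## Part IV: GEOMETRICAL CRITERIA. THE SMALLEST DOMAINS.

**IV.A.** For a Borel function $w:\mathbb R^n\to(0,\infty]$, let $\ell_w(x,y)$ be the infimum of $\int_\gamma w\,ds$ over the rectifiable curves joining $x$ to $y$. For a Borel set $Z$, let $\ell_Z(x,y)$ be the infimum of the lengths of those curves which meet $Z$ in length zero. Distances of this last kind appear in [5].

**Definition 3.** A Borel set $Z$ is *passable* if $\ell_Z(x,y)\to0$ as $y\to x$, for every $x\in\mathbb R^n$.

**Lemma 2.** Let $w$ be l.s.c., and suppose that $\ell_w(x,y)\to0$ as $y\to x$ for every $x$. Then $f=\ell_w(\cdot,x_0)$ is finite and continuous, and $\rho_f\ge w$ outside $\{x_0\}$.

*Proof.* The set where $f$ is finite is nonempty, open and closed. Continuity follows from the triangle inequality. Suppose $w\ge M$ on a ball $\bar B(x,r)$ not containing $x_0$. Every curve from $x$ to $x_0$ crosses its boundary, so $f(x)\ge Mr+\min_{|y-x|=r}f(y)$. As $r$ can be decreased, $|\nabla f|(x)\ge M$. The assertion follows because $w$ is l.s.c. ∎

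**Theorem 3.** Every passable $G_\delta$ set equals $Z(f)$ for some continuous $f$. Conversely, for continuous $f$, every closed subset of $Z(f)$ is passable. In particular, a closed set is of the form $Z(f)$ if and only if it is passable.

*Proof.* Let $Z$ be a passable $G_\delta$ set. The open balls of $\ell_Z$ are open in $\mathbb R^n$. For $j\ge1$, choose a finite set $P_j$ such that the open $\ell_Z$-balls of radius $2^{-j}$ about its points cover $\bar B(0,j)$.

Whenever $a\in P_j$, $b\in P_{j+1}$ and $\ell_Z(a,b)<2^{1-j}$, fix a curve from $a$ to $b$ of length less than $2^{1-j}$ which meets $Z$ in length zero. These curves form a finite family $\mathcal C_j$. By outer regularity, there are open sets $G_k\supset Z$ in which each curve of $\mathcal C_1\cup\dots\cup\mathcal C_k$ has length at most $2^{-k}$.

The function $w=1+\sum_{k\ge1}\mathbf 1_{G_k}$ is l.s.c. and infinite on $Z$. For $\gamma\in\mathcal C_j$,
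$$\int_\gamma w\,ds\le j2^{1-j}+\sum_{k\ge j}2^{-k}=(j+1)2^{1-j}.$$

Let $|x|<j$, and choose $a_i\in P_i$ with $\ell_Z(x,a_i)<2^{-i}$ for all $i\ge j$. Joining consecutive points by the chosen curves gives
$$\ell_w(x,a_j)\le\eta_j:=\sum_{i\ge j}(i+1)2^{1-i}.$$
The same $a_j$ can be used for all $y$ near $x$, so $\ell_w(x,y)\le2\eta_j$ for such $y$. Since $\eta_j\to0$, Lemma 2 applies. Taking $x_0\notin Z$, we obtain $Z\subset Z(f)$, and Proposition 1 gives equality.

Conversely, let $E\subset Z(f)$ be closed. Let $y_k\to x$ and $\varepsilon>0$. Take trajectories $\gamma_k\in\Gamma_1$ starting at $y_k$. A subsequence converges to some $\gamma\in\Gamma_1$ starting at $x$. None of these trajectories spends time in $E$, so there is $t\le\varepsilon$ with $\gamma(t)\notin E$.

For large $k$ in the subsequence, the segment $[\gamma(t),\gamma_k(t)]$ misses $E$. Thus
$$\ell_E(x,y_k)\le2\varepsilon+|\gamma(t)-\gamma_k(t)|.$$
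As the sequence and $\varepsilon$ were arbitrary, $E$ is passable. ∎

*Examples.* 1. Every $G_\delta$ set of measure zero is some $Z(f)$. Indeed, by polar coordinates, the segments $[x,z]$ and $[z,y]$ meet it in length zero for almost every $z$. For $n=1$ there are no other examples, since a passable subset of the line has measure zero.

2. Let $A\subset\mathbb R$ be a Cantor set of positive measure. The nowhere dense set $A\times[0,1]$ is not passable. Every continuous function on $\mathbb R^2$ therefore has a generalized gradient at one of its points.

**IV.B.** Let $\Lambda_j$ be the set of points having at least $n-1$ coordinates in $2^{-j}\mathbb Z$, and let $\Lambda=\bigcup_{j\ge0}\Lambda_j$. This is a countable union of lines.

**Theorem 4.** Let $n\ge2$.

(a) Every $F_\sigma$ set containing $\Lambda$, including $\Lambda$ itself, is the domain of $\partial f$ for some continuous $f$.

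(b) Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\to0$. There is a continuous $f$ such that $\partial f$ is empty outside $\Lambda$ and $|f(x)-f(y)|\le\omega(|x-y|)$ for $0<|x-y|\le1$.

(c) For every continuous $f$, each nonempty open set contains a nonconstant rectifiable curve almost all of which lies in the domain of $\partial f$.

*Proof.* (a) Let $x^{(j)}$ be obtained by rounding the coordinates of $x$ down to $2^{-j}\mathbb Z$. We can join $x^{(i-1)}$ to $x^{(i)}$ within $\Lambda_i$ by a path of length at most $n2^{-i}$. If $|x-y|\le2^{-j}$, we can join $x^{(j)}$ to $y^{(j)}$ within $\Lambda_j$ by a path of length at most $n2^{-j}$.

Together, these paths for $i>j$ give a curve from $x$ to $y$ of length at most $3n2^{-j}$, lying in $\Lambda$ except possibly at its ends. Every $G_\delta$ set disjoint from $\Lambda$ is therefore passable, and Theorem 3 applies.

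(b) Put
$$m_j=\frac1{7n}\inf_{i\ge j}2^i\omega(2^{-i-1}),\qquad M_0=m_0,\qquad M_{j+1}=\min(m_{j+1},\tfrac32M_j).$$
The sequence $M_j$ is positive, nondecreasing and unbounded. Let $w(x)=M_j$, where $j$ is the first index with $x\in\Lambda_j$, and let $w=\infty$ outside $\Lambda$. Then $w$ is l.s.c. For $2^{-j-1}<|x-y|\le2^{-j}$, the curve above gives
$$\ell_w(x,y)\le n2^{-j}M_j+2n\sum_{i>j}2^{-i}M_i\le7n2^{-j}M_j\le\omega(|x-y|).$$
Since $2^{-j}M_j\to0$, Lemma 2 applies with $x_0=0$.

(c) If the open set misses $Z(f)$, take a segment. Otherwise take a short initial arc of a trajectory of $\Gamma_1$ starting in $Z(f)$. It spends no time in $Z(f)$, and so it is not constant. ∎

*Remarks.* 1. The function in (b) describes a landscape drained by ever steeper tributaries. It resembles the landscape functions of branched transport [15].

2. By Fubini's theorem, any $\sigma$-finite Borel measure on $\mathbb R^n$, $n\ge2$, vanishes on some translate of $\Lambda$. So no nonzero measure of this kind can restore existence almost everywhere.

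3. When $Z(f)$ is not closed, it need not be passable, so Theorem 3 does not replace Theorem 1. Take $g$ from (a) on $\mathbb R^2$, with domain $\Lambda$, and a continuous, nowhere approximately differentiable $\varphi:\mathbb R\to\mathbb R$. Put
$$f(x_1,x_2,z)=g(x_1-\varphi(z),x_2-\varphi(z)).$$
The domain of $\partial f$ lies in countably many surfaces $x_i=\varphi(z)+c$. A rectifiable curve lying almost everywhere in these surfaces has $z'=0$ almost everywhere, since otherwise $\varphi$ would be Lipschitz on a set of positive measure. Thus $\ell_{Z(f)}$ is infinite between points of different heights.

## Part V: EXISTENCE ALMOST EVERYWHERE. APPLICATIONS.

**V.A.** A function $V$ is *calm* at $z$ with constant $L$ if $V(z)$ is finite and $V(z')\ge V(z)-L|z'-z|$ for $z'$ near $z$. The next lemma extends Rifford's one-dimensional result [13, Proposition 2.8] to l.s.c. functions with parameters.

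**Lemma 3.** Let $V:\mathbb R\times\mathbb R^q\to\mathbb R\cup\{+\infty\}$ be l.s.c., with $q\ge0$, and let $L,\delta>0$. Let $A$ be the set of $(t,y)$ such that $V(t,y)$ is finite and
$$V(t,y')\ge V(t,y)-L|y'-y|\quad\text{for }|y'-y|\le\delta.\tag{5.1}$$
At almost every $(t,y)\in A$, one of the following holds:

(i) $V$ is calm at $(t,y)$;

(ii) there are $(t_k,y_k)\to(t,y)$, with $V(t_k,y_k)\to V(t,y)$, at which $V$ is calm with constant $L+1$.

*Proof.* First let $W:\mathbb R\to\mathbb R\cup\{+\infty\}$ be l.s.c. We claim that at almost every $t$ where $W$ is finite, either $W$ is calm, or there are local minima $t_k\to t$ with $W(t_k)\to W(t)$.

If the second possibility fails, there are a rational open interval $I\ni t$ and a rational $c>W(t)$ such that $W$ has no local minimum in $I$ of value less than $c$. On each compact subinterval of $I$, the function $\min(W,c)$ then attains its minimum at an endpoint. Hence $I$ splits into at most two intervals on which this function is monotone. It is therefore differentiable almost everywhere in $I$, and $W$ is calm at the points of differentiability where $W<c$. There are countably many pairs $(I,c)$, which proves the claim.

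Now fix $y$ and apply the claim to the l.s.c. function
$$W(s)=\min_{|y'-y|\le\delta}\{V(s,y')+(L+1)|y'-y|\}.$$
If $(t,y)\in A$, then $W(t)=V(t,y)$, and the minimum is attained only at $y'=y$. If $W$ is calm at $t$, we get (i).

In the other case, let $y_k$ attain $W(t_k)$. By lower semicontinuity, each cluster point of $(y_k)$ attains $W(t)$. So $y_k\to y$ and $V(t_k,y_k)\to V(t,y)$. For large $k$, the point $(t_k,y_k)$ is a local minimum of $V(s,y')+(L+1)|y'-y|$, which gives (ii).

The set $A$ and the sets defined by (i) and (ii) are Borel. Fubini's theorem completes the proof. ∎

We shall also use the fact that a real function on $\mathbb R^q$ which is nondecreasing in every coordinate is differentiable almost everywhere [3].

**Theorem 5.** (a) Let $f$ be continuous and let $H$ be a linear hyperplane. Then $\partial f(x)\ne\emptyset$ at almost every $x$ at which the restriction of $f$ to $x+H$ is calm.

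(b) Let $K\subset\mathbb R^n$ be a closed convex cone. Every continuous function that is nondecreasing in the directions of $K$ has a generalized gradient almost everywhere if and only if $\dim K\ge n-1$.

*Proof.* (a) Apply Lemma 3 for all rational $L,\delta>0$. Both alternatives give $\rho_f(x)<\infty$.

(b) If $\dim K\ge n-1$, let $H$ be spanned by $n-1$ independent vectors of $K$, and apply [3] and (a). Otherwise, compose a function on $\mathbb R^2$ from Theorem 4(b) with the orthogonal projection onto a plane orthogonal to $K$. ∎

**V.B.** Let $C\subset\mathbb R^m$ be closed. Let $f_0:\mathbb R^m\to\mathbb R$, $h:\mathbb R^m\to\mathbb R^p$ and $g:\mathbb R^m\to\mathbb R^q$ be locally Lipschitz. We consider the problem

$(P_{u,y})$  Minimize $f_0(x)$ subject to $x\in C$, $h(x)=u$, $g(x)\le y$.

A feasible point $x$ is a *Kuhn-Tucker point* if there are $\lambda_j\in\mathbb R$ and $\mu_i\ge0$, with $\mu_i(g_i(x)-y_i)=0$, such that
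$$0\in\partial f_0(x)+\sum_j\lambda_j\partial h_j(x)+\sum_i\mu_i\partial g_i(x)+N(C;x).\tag{5.2}$$

**Definition 4.** The data are *almost everywhere normal* if, for almost every $(u,y)$, every local minimum of $(P_{u,y})$ is a Kuhn-Tucker point.

**Theorem 6.** If $p\le1$, the data are always almost everywhere normal. For each $p\ge2$, there are data with $q=0$ and with $f_0,h$ linear such that $(P_u)$ has a solution for every $u$, but has no Kuhn-Tucker solution when $u$ lies outside a countable union of lines.

*Proof.* For $p\ge2$, take $f:\mathbb R^p\to\mathbb R$ from Theorem 4(b). Put $C=\operatorname{epi}f$, $f_0(x,r)=r$ and $h(x,r)=x$. The only solution is $(u,f(u))$, and (5.2) says that $-\lambda\in\partial f(u)$.

Now let $p=1$. For closed balls $K,B$ with rational centers and radii, define
$$V_{K,B}(u,y)=\min\{f_0(x)+d_B^2(x)\mid x\in C\cap K,\ h(x)=u,\ g(x)\le y\}.$$
Here $d_B$ is the distance to $B$, and $\min\emptyset=+\infty$. These functions are l.s.c., bounded below and nonincreasing in $y$. Apply [3] to their truncations and use Fubini's theorem. At almost every $(u,y)$ where $V_{K,B}$ is finite, it satisfies (5.1) for some rational $L,\delta$. Discard these exceptional sets, together with those of Lemma 3, for all $K,B$ and all rational $L,\delta$.

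We first record what calmness gives. Suppose that $V_{K,B}$ is calm at $(u',y')$ with constant $M$, and that its value is attained at $x'\in\operatorname{int}K$. Every $x\in C\cap K$ is feasible for the parameters $(h(x),\max(g(x),y'))$. Hence $x'$ is a local minimum on $C$ of
$$f_0+d_B^2+M|h-u'|+M\sum_i(g_i-y'_i)^+.$$
The optimality condition and the chain rule for limiting subgradients [14, Theorems 8.15 and 10.49] give
$$0\in\partial f_0(x')+\nabla d_B^2(x')+\lambda\partial h(x')+\sum_i\mu_i\partial g_i(x')+N_L(C;x'),\tag{5.3}$$
with $|\lambda|\le M$, $0\le\mu_i\le M$ and $\mu_i(g_i(x')-y_i')=0$. Here $N_L\subset N$ is the limiting normal cone, which has a closed graph. Relations of this form pass to the limit when $M$ is bounded.

Let $(u,y)$ be a parameter that has not been discarded, and let $x_0$ be a local minimum of $(P_{u,y})$. Choose $K$ such that $x_0\in\operatorname{int}K$ and $x_0$ is optimal within $K$. Choose rational $L,\delta$ for which $V_{K,K}$ satisfies (5.1) at $(u,y)$.

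For every rational ball $B$ with $x_0\in B\subset\operatorname{int}K$, we have $V_{K,B}\ge V_{K,K}$, with equality at $(u,y)$. So all these functions satisfy (5.1) with the same $L$ and $\delta$.

If one of them is calm at $(u,y)$, apply (5.3) at $x_0$, where $\nabla d_B^2=0$. This gives (5.2).

Otherwise, alternative (ii) holds for every such $B$. Let $x_k$ attain $V_{K,B}(u_k,y_k)$, and let $x_B$ be a cluster point of $(x_k)$. Then $x_B\in K$ is feasible for $(P_{u,y})$, and
$$f_0(x_B)+d_B^2(x_B)=f_0(x_0)\le f_0(x_B).$$
Thus $x_B\in B\subset\operatorname{int}K$. Passing to the limit in (5.3) gives (5.2) at $x_B$, with $N_L$ in place of $N$ and with multipliers bounded by $L+1$. Let $B$ shrink to $x_0$ and pass to the limit again.

For $p=0$, which is the case treated by Clarke [4], the functions $V_{K,B}$ are calm at almost every point where they are finite, by [3]. Only the first case then occurs. ∎

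**V.C.** With several equalities, smoothness restores the conclusion. Sard's theorem makes almost every $u$ a regular value of $h$ when $h$ is of class $C^{m-p+1}$. Theorem 6 lets us keep the points where the rank drops by only one.

**Theorem 7.** Let $m\ge p\ge2$ and $k\ge1$ be integers, and let $C=\mathbb R^m$.

(a) If $2k\ge m-p+2$, all data with $h$ of class $C^k$ and $f_0,g$ locally Lipschitz are almost everywhere normal.

(b) If $2k<m-p+2$, there are data with $h$ of class $C^k$, $f_0$ linear and $q=0$ which are not almost everywhere normal.

*Proof.* (a) By [7, Theorem 3.4.3], the image under $h$ of the set where its differential has rank at most $\nu<m$ has Hausdorff measure zero in dimension $\nu+(m-\nu)/k$. For $\nu=p-2$, this dimension is at most $p$. We may therefore disregard the local minima at which the rank is at most $p-2$.

For each $j$, let $A_j$ be the set of $(u,y)$ for which some local minimum is not a Kuhn-Tucker point, although the gradients $\nabla h_i$, $i\ne j$, are independent there. This set is the projection of a Borel set, so it is measurable.

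Fix the values $u_i$, $i\ne j$. Apply Theorem 6 to the closed set $C'=\{x\mid h_i(x)=u_i,\ i\ne j\}$ and the single equality $h_j=u_j$. Near the points under consideration, $C'$ is a $C^1$ manifold whose normal cone is spanned by the $\nabla h_i$, $i\ne j$. Hence the corresponding section of $A_j$ has measure zero. By Fubini's theorem, so has $A_j$.

(b) We adapt the singular map of R. Kaufman [9]. Put $d=m-p+2\ge2k+1$ and $b=2^{k+1}$.

Divide $Q=[0,1]^d$ into $b^{2d}$ equal cubic cells. Let $Q_i$ be the cube concentric with the $i$-th cell and of half its side. Let $S_i$ be the homothety of ratio $r=1/(2b^2)$ from $Q$ onto $Q_i$. Also divide $[-\frac12,\frac12]^2$ into $b^{2d}$ squares of side $s=b^{-d}$, with centers $c_i$.

Choose smooth functions $\psi_i:\mathbb R^d\to[0,1]$, supported in the interior of the $i$-th cell and equal to $1$ near $Q_i$. Define
$$H_0=\sum_i\psi_ic_i,\qquad H_{l+1}=s\sum_iH_l\circ S_i^{-1},\qquad H=\sum_{l\ge0}H_l.$$
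In each sum over $i$ the supports are disjoint, and $sr^{-k}=2^kb^{2k-d}\le\frac12$. So the series converges in $C^k$.

Let $X$ be the Cantor set generated by the $S_i$. Each $H_l$ is locally constant near $X$, so the differential of $H$ vanishes on $X$. The point of $X$ with address $(i_0,i_1,\dots)$ is sent to $\sum_ls^lc_{i_l}$, so $H(X)$ is the whole square.

Outside $X$, the values of $H$ have the form $\sum_{l<J}s^lc_{i_l}+s^J\theta c_i$ with $0\le\theta\le1$. They lie in a countable union of segments.Take $h(x,z)=(H(x),z)$ on $\mathbb R^d\times\mathbb R^{p-2}$, and $f_0(x,z)=x_1$. For almost every $u\in[-\frac12,\frac12]^2\times\mathbb R^{p-2}$, the feasible set is a nonempty compact subset of $X\times\mathbb R^{p-2}$, so a minimum exists. At every feasible point the $x$-components of all the $\nabla h_j$ vanish. Hence (5.2) cannot hold. ∎
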